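# When Does a Goal Help Safe Exploration? A Phase Transition in the Heuristic of GoOSE

Claude

*Autonomous unpublished manuscript*

## Abstract

GoOSE looks for a safe path to a goal with a heuristic that adds the certified cost so far to $\kappa$ times an optimistic cost-to-go. Its guarantees hold for every heuristic, so they do not say whether the goal saves any samples. We answer this question on random grid worlds in $\mathbb Z^d$ whose transitions are independently safe and are learned one at a time. The answer depends on $\kappa$ and on the percolation time constant $\mu>1$. For a goal at distance $n$ along an axis and $\kappa<\mu$, GoOSE tests $\Theta(n^d)$ transitions, a constant fraction of the surrounding world. For large constant $\kappa$, it tests $\Theta(n)$. If the cost-to-go is never updated, which gives weighted A*, the transition occurs exactly at $\mu$, and no algorithm with the same path guarantee has a smaller threshold. These results hold for all $d\ge2$ and all supercritical densities. Both phases also occur when the unsafe transitions come from a Gaussian process with large mean.

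## 1 Introduction

An agent that must never take an unsafe action has to verify each transition before using it. If it learns about everything within distance $n$ in a $d$-dimensional grid, it needs order $n^d$ measurements. If it only wants to reach one goal at that distance, one hopes that order $n$ are enough.

The GoOSE algorithm of Turchetta et al. (2019) is designed for such savings. For safe shortest paths, it ranks learning targets by a heuristic with a free weight $\kappa>1$. On random grid worlds, its authors report $2.5$ times fewer samples than complete exploration. We ask whether the saving is a constant factor or a change of exponent, and how this depends on $\kappa$.

**Related work.** The sample bound for GoOSE, like the one for its predecessor SMDP (Turchetta et al., 2016), grows with the size of the whole reachable safe set. Prajapat et al. (2025) remove the explicit size factor, but their bound still involves the information capacity of the whole domain. These bounds do not distinguish between heuristics.

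The heuristic of GoOSE is a relative of weighted A* (Pohl, 1970) and of lazy shortest-path search, whose path guarantees are well understood (Dellin and Srinivasa, 2016). Classical probabilistic analyses of heuristic search concern trees (Huyn et al., 1980; Karp and Pearl, 1983). Haghtalab et al. (2018) study lazy search for exact shortest paths in general graphs with random edge failures. The closest result that we know is by Angel et al. (2005). They find a path in supercritical percolation with $O(n)$ local probes, using breadth-first search between waypoints. Their algorithm restarts at each waypoint, whereas best-first search may return to any earlier part of its frontier.

We borrow the idea of regeneration from random walks in random environments (Sznitman and Zerner, 1999), and we use the distance estimates of Garet and Marchand (2007).

**Contribution.** We show that GoOSE has a volume phase and a linear phase at every supercritical density. For weighted A*, we identify the transition exactly and prove a matching lower bound for all algorithms. For the original heuristic, we locate $\kappa-1$ at the transition up to a constant factor when $d=2$ and unsafe transitions are rare.

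## 2 Problem Statement and Background

**Random worlds.** States are the vertices of $\mathbb Z^d$, $d\ge2$, and transitions are its edges. Each edge is safe (*open*) independently with probability $p\in(p_c,1)$, where $p_c$ is the percolation threshold. Otherwise it is *closed*. We write $|\cdot|$ for the $\ell_1$ norm. The goal is $0$ and the start is $s$, with $|s|=n$. The event that an open path joins them is $s\leftrightarrow0$, and $\mathbb P^*=\mathbb P(\,\cdot\mid s\leftrightarrow0)$. "With high probability" means with $\mathbb P^*$-probability tending to one as $n\to\infty$.

**Time constant.** Let $D(x,y)$ be the length of a shortest open path, and let $\mathcal C_\infty$ be the unique infinite open cluster. We use the following facts (Garet and Marchand, 2007, Theorem 1.2 and equations (3), (4)). There is a norm $\mu(\cdot)$, invariant under lattice symmetries, such that for each $\zeta>0$,

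$$\mathbb P\big(0\leftrightarrow x,\ |D(0,x)-\mu(x)|\ge\zeta\mu(x)\big)\le Ce^{-c|x|}.\tag{1}$$

Moreover, each of the following has probability at most $Ce^{-cr}$: the cluster of a given vertex is finite and reaches distance $r$; a given ball of radius $r$ misses $\mathcal C_\infty$.

We put $\mu=\mu(e_1)$, so that $\mu(x)\le\mu|x|$. We have $\mu>1$ by Lemma 11.

**The search.** A *test* reveals whether one edge is open. An edge tested and found open is *certified*. After $t$ tests, let

- $S_t$ be the set of vertices joined to $s$ by certified edges, also called certified;
- $g_t(w)$ be the distance from $s$ to $w$ along certified edges;
- $Z_t$ be the set of edges found closed;
- $D^o_t(x)$ be the optimistic distance from $x$ to $0$, along paths that avoid $Z_t$.

A *candidate* is an untested edge $(w,x)$ whose tail $w$ is in $S_t$. Its *key* is

$$g_t(w)+1+\kappa\,\phi_t(x),\qquad\kappa\ge1.\tag{2}$$

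At time $t=0,1,\dots$, the agent tests a candidate $(w_t,x_t)$ with the smallest key $f_t$. Ties are broken by any rule that depends on past tests only. The search ends when $0$ is certified or no candidate has a finite key. We denote the number of tests by $N$. The *travel cost* is the total length of shortest certified paths from each $w_t$ to $w_{t+1}$, where $w_N=0$.

The *original heuristic* of GoOSE is $\phi_t=D^o_t$. The *frozen heuristic* is $\phi_t(x)=|x|$. It gives weighted A* with lazy edge evaluation and reopening.

**Tests and measurements.** The search above is an instance of Algorithms 1 and 2 of Turchetta et al. (2019), in which the agent can take noisy measurements of adjacent transitions. Appendix F gives the kernel, the constraint and per-edge confidence intervals. In that instance, with probability $1-\delta$, GoOSE visits only safe decisions and takes between $N$ and $CN\log(2N/\delta)$ measurements. We therefore count tests.

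**Certificates.** A set of tests *certifies ratio $\kappa$* if it contains an open path from $s$ to $0$ whose length is at most $\kappa$ times the resulting optimistic distance from $s$ to $0$. Equivalently, the path is within a factor $\kappa$ of the shortest one in every world consistent with the tests. Both heuristics certify ratio $\kappa$ (Lemma 1).

## 3 The Two Phases of Goal-oriented Exploration

Below the time constant, knowing the goal saves at most a constant factor.

**Theorem 1.** *Let $s=ne_1$ and $1\le\kappa<\mu$. There are $c,C>0$ such that, with high probability, every set of tests that certifies ratio $\kappa$ has at least $cn^d$ elements, and $cn^d\le N\le Cn^d$ for both heuristics.*

The first statement covers every algorithm, even one that knows the world and may test edges anywhere. Our main result shows that a larger weight changes the exponent.

**Theorem 2.** *There is $\kappa_0=\kappa_0(p,d)<\infty$ with the following property. Suppose that either*

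*(a) the heuristic is frozen and $\kappa>\mu$, or*

*(b) the heuristic is the original one and $\kappa\ge\kappa_0$.*

*Then, for every start with $|s|=n$ and every tie-breaking rule, $\mathbb E^*N$ and the expected travel cost are at most $Cn$, where $C=C(p,d,\kappa)$.*

Since every path has at least $n$ edges, we obtain the following.

**Corollary 1.** *For $s=ne_1$, certifying ratio $\kappa$ takes order $n^d$ tests if $\kappa<\mu$ and order $n$ tests if $\kappa>\mu$. The frozen heuristic attains the optimal order in both cases.*

**Idea of the proof.** Along an efficient safe route, one unit of progress costs $\mu$ steps and changes the frozen key by $\mu-\kappa$. This suggests the threshold. It does not give a linear bound, because the region where keys can lie below the initial key has volume of order $n^d$. We show that the search frequently reaches a vertex after which it never returns to its older frontier.

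The original heuristic has a further difficulty. Discovered obstacles increase $D^o_t$, and this increase is also multiplied by $\kappa$. A large weight thus amplifies setbacks as much as progress. We handle this by tracking the largest cost-so-far ever selected. A test that increases this quantity must be made close to the current best distance from the goal, and we bound the number of such tests.

## 4 Applications

### 4.1 Correlated worlds

When closed edges are rare, independence is unnecessary. Call a random world *$(\alpha,\bar p)$-sparse* if any $j$ given edges are all closed with probability at most $\alpha^j$, and all open with probability at most $\bar p^{\,j}$, where $\bar p<1$.

**Theorem 3.** *There are $\alpha_0,C>0$, depending only on $d$, such that the following hold for the original heuristic in an $(\alpha,\bar p)$-sparse world with $\alpha\le\alpha_0$.*

*(a) There are $\zeta,c>0$ such that $N\ge cn^d$ with high probability if $s=ne_1$ and $\kappa\le1+\zeta$.*

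*(b) If $\kappa\ge1+C\alpha^{1/d}$, then $N\le2n$ with high probability. For independent edges, with $\alpha=1-p$, it suffices that $\kappa\ge1+C(1-p)$.*

The synthetic worlds of Turchetta et al. (2019) are drawn from a Gaussian process. Let $q$ be such a process on the edges, with mean $\bar q>0$, unit variance, and $\Lambda=\sup_e\sum_{e'}|k(e,e')|<\infty$. This includes RBF and Matérn kernels on edge midpoints. Declare $e$ open if $q(e)\ge0$.

**Corollary 2.** *This world is $(\alpha,\bar p)$-sparse with $\alpha=\exp(-\bar q^2/(2\Lambda))$ and some $\bar p<1$. Hence both phases occur when $\bar q$ is large.*

Here a test still returns the sign of one value. We do not model what a posterior would infer about untested neighbors.

### 4.2 Choice of the weight

In the plane, $\mu=1+(1-p)/2+o(1-p)$ as $p\to1$ (Basdevant et al., 2013). By Theorems 1 and 3, the original heuristic with $s=ne_1$ therefore makes $\Theta(n^2)$ tests when $\kappa-1\le(\frac12-o(1))(1-p)$, and at most $2n$ tests when $\kappa-1\ge C(1-p)$. The weight should exceed one by a multiple of the density of unsafe transitions.

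## 5 Conclusion

Whether a goal changes the order of the cost of safe exploration depends on how the weight $\kappa$ compares with the stretch of safe paths. For the frozen heuristic, the threshold is the time constant. We have not determined the behavior of the original heuristic for $\mu\le\kappa<\kappa_0$ in general, and we do not claim that its threshold equals $\mu$. The critical weight $\kappa=\mu$ and the exact threshold for off-axis goals also remain open.

## References

- O. Angel, I. Benjamini, E. Ofek, U. Wieder. Routing complexity of faulty networks. PODC, 2005.
- A.-L. Basdevant, N. Enriquez, L. Gerin. Distances in the highly supercritical percolation cluster. *Ann. Probab.*, 2013.
- C. Dellin, S. Srinivasa. A unifying formalism for shortest path problems with expensive edge evaluations via lazy best-first search over paths with edge selectors. ICAPS, 2016.
- L. Fontes, C. Newman. First passage percolation for random colorings of $\mathbb Z^d$. *Ann. Appl. Probab.*, 1993.
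- O. Garet, R. Marchand. Large deviations for the chemical distance in supercritical Bernoulli percolation. *Ann. Probab.* 35:833–866, 2007.
- N. Haghtalab, S. Mackenzie, A. Procaccia, O. Salzman, S. Srinivasa. The provable virtue of laziness in motion planning. ICAPS, 2018.
- N. Huyn, R. Dechter, J. Pearl. Probabilistic analysis of the complexity of A\*. *Artif. Intell.*, 1980.
- R. Karp, J. Pearl. Searching for an optimal path in a tree with random costs. *Artif. Intell.*, 1983.
- I. Pohl. Heuristic search viewed as path finding in a graph. *Artif. Intell.*, 1970.
- M. Prajapat, J. Köhler, M. Turchetta, A. Krause, M. Zeilinger. Safe guaranteed exploration for non-linear systems. *IEEE Trans. Autom. Control*, 2025.
- A.-S. Sznitman, M. Zerner. A law of large numbers for random walks in random environment. *Ann. Probab.*, 1999.
- Á. Timár. Boundary-connectivity via graph theory. *Proc. AMS*, 2013.
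- M. Turchetta, F. Berkenkamp, A. Krause. Safe exploration in finite Markov decision processes with Gaussian processes. NeurIPS, 2016.
- M. Turchetta, F. Berkenkamp, A. Krause. Safe exploration for interactive machine learning. NeurIPS, 2019.

## A Definitions

The *level* of $x$ is $|x|$, and $B_m=\{x:|x|\le m\}$. Let $\tau_m$ be the first time at which a vertex of level $m$ is certified, and let $v_m$ be that vertex. *Stage $m$* consists of the tests at times $\tau_m\le t<\tau_{m-1}$. During it, $|x_t|\ge m-1$ and no edge inside $B_{m-1}$ has been tested. Put

$$V_m=g_{\tau_m}(v_m)+\kappa m,\qquad\rho_m=\inf\{t\in[\tau_m,N):f_t\ge V_m\}.$$

We call $m\ge1$ a *cut level* if $\rho_m=\infty$.

Let $\mathcal G_m$ be generated by the edges that do not have both endpoints in $B_m$. These $\sigma$-fields grow as $m$ decreases. The run up to $\tau_m$ is $\mathcal G_m$-measurable.

A lattice path $y_0,\dots,y_k$ is an *$a$-descent* if $i\le a(|y_0|-|y_i|)$ for all $i$. Paths may repeat vertices. Let $E_a(v,l)$ be the event that an open $a$-descent leads from $v$ to level $l$. It depends only on edges inside $B_{|v|}$. Stopping at the first visit to level $l$ shows that $E_a(v,l)\in\mathcal G_l$ and $E_a(v,0)\subseteq E_a(v,l)$.

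We write $\varepsilon(r)$ for a function that decays faster than every power of $r$. It may change between occurrences, but it never depends on $n$, on a level, or on the tie-breaking rule.

## B Preliminary lemmas

**Lemma 1.** *Let $t<N$, and let $y_0,\dots,y_k=0$ be a path that avoids $Z_t$, with $y_0=y\in S_t$. Then $f_t\le g_t(y)+i+\kappa\phi_t(y_i)$ for some $i\ge1$. Consequently,*

$$f_t\le g_t(y)+\kappa D^o_t(y)-(\kappa-1).\tag{3}$$

*If $s\leftrightarrow0$, the search certifies ratio $\kappa$, and $N\le C(\kappa D(s,0))^d$.*

*Proof.* The path has an untested edge because $0\notin S_t$. The first one, $(y_{i-1},y_i)$, is a candidate with $g_t(y_{i-1})\le g_t(y)+i-1$. For (3), take a shortest path avoiding $Z_t$ and use $\phi_t(y_i)\le k-i$.

With $y=s$, (3) places every tail within distance $\kappa D(s,0)$ of $s$, which bounds $N$. The last key is the length of the path found, and it is at most $\kappa D^o_N(s)$. ∎

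**Lemma 2.** *Let $\kappa>1$ and $\tau_m\le t<\min(\rho_m,N)$. Then $w_t$ equals $v_m$ or was certified after $\tau_m$, and its certified distance from $v_m$ is less than $\kappa(m-|x_t|)$. The first test of stage $m$ leads from $v_m$ to level $m-1$ and has key below $V_m$.*

*Proof.* Call the vertices of $S_{\tau_m}\setminus\{v_m\}$ *old*. Their levels exceed $m$. If $m<n$, the test that certified $v_m$ had key $V_m$, so all candidates with old tails had keys at least $V_m$ at that time.

We use induction on $t$. By the induction hypothesis, all tests since $\tau_m$ have tails that are not old and heads in $B_{m-1}$. The newly certified edges therefore meet the earlier certified graph only at $v_m$. Thus $g$ is unchanged at $v_m$ and at old vertices. Since $\phi$ never decreases, candidates with old tails still have keys at least $V_m$.

So $w_t$ is not old, and every certified path from $s$ to $w_t$ passes through $v_m$. The distance bound follows from $f_t<V_m$ and $\phi_t(x_t)\ge|x_t|$. Finally, $D^o_{\tau_m}(v_m)=m$, so (3) gives $f_{\tau_m}<V_m$. ∎

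**Lemma 3.** *Consider the original heuristic with $\kappa>1$. If test $t$ is open and $t+1<N$, then $f_{t+1}\le f_t-(\kappa-1)$ and $\phi_{t+1}(x_{t+1})\le\phi_t(x_t)-1$.*

*Proof.* We have $\phi_{t+1}=\phi_t$. The first claim follows from (3) at time $t+1$ with $y=x_t$.

If $x_t\in S_t$, then (3) at time $t$ gives $g_t(x_t)>g_t(w_t)$. So, whether or not $x_t\in S_t$, any certified path from $s$ that uses the new edge is longer than $g_t(w_t)$. Since $f_{t+1}<f_t$, the next candidate is new or its key has dropped. A shortest certified path to $w_{t+1}$ thus uses the new edge, and $g_{t+1}(w_{t+1})>g_t(w_t)$. Together with $f_{t+1}<f_t$, this gives the second claim. ∎

For $0<\eta<1$, let $\Omega_\eta(x,R)$ be the event that all $y,y'$ within distance $R/\eta$ of $x$ satisfy:

- **(R1)** Some vertex of $\mathcal C_\infty$ is within distance $\eta R$ of $y$.
- **(R2)** If the cluster of $y$ reaches distance $R$ from $y$, then $y\in\mathcal C_\infty$.
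- **(R3)** If $y,y'\in\mathcal C_\infty$, then $D(y,y')\le\mu|y-y'|+\eta R$.

**Lemma 4.** *For fixed $\eta$, we have $\mathbb P(\Omega_\eta(x,R)^c)\le\varepsilon(R)$.*

*Proof.* Choose $\eta'$ much smaller than $\eta^2/\mu$, and apply the facts of Section 2 with a union bound in the ball of radius $2R/\eta$. This gives (R2), and (R1) with $\eta'$ in place of $\eta$. It also gives $D(y,y')\le(1+\eta')\mu|y-y'|$ for connected pairs at distance at least $\eta'R$. Join closer pairs through a vertex of $\mathcal C_\infty$ whose distance from each is between $\eta'R$ and $7\eta'R$. ∎

**Lemma 5.** *Fix $\mu<a'<a$. There is $c>0$ such that, whenever $|v|=m$ and $1\le r\le m$,*

$$\mathbb P(E_a(v,0))\ge c,\qquad\mathbb P\big((E_{a'}(v,m-r)\cap H_m)\setminus E_a(v,0)\big)\le\varepsilon(r),$$

*where $H_m$ is the event that an open path joins $0$ to level $m$.*

*Proof.* Fix a small $\zeta>0$. For the second bound, we may assume $1/\zeta\le r<m$. Put $\Omega=\bigcap_{j\ge r}\Omega_{\zeta^2}(v,j)$, so that $\mathbb P(\Omega^c)\le\varepsilon(r)$.

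Let $\pi$ be any $a'$-descent, open or not, from $v$ to a vertex $y$ of level $m-r$. We claim that on $\Omega\cap\{y,0\in\mathcal C_\infty\}$, an open path extends $\pi$ to an $a$-descent ending at $0$.

Set $j_0=r$ and $j_{i+1}=\min\{m,\lceil(1+\zeta)j_i\rceil\}$, until $j_I=m$. Then $j_{i+1}\le(1+2\zeta)j_i$. Fix a shortest lattice path from $y$ to $0$. Its vertex at level $m-j_i$ is within distance $a'j_i$ of $v$. By (R1), choose $y_i\in\mathcal C_\infty$ within $\zeta^2j_i$ of this vertex, with $y_0=y$ and $y_I=0$. By (R3),

$$D(y_i,y_{i+1})\le\mu(j_{i+1}-j_i)+4\mu\zeta^2j_i\le6\mu\zeta j_i.$$

Append these shortest open paths to $\pi$. For $i<I$, we have $j_0+\dots+j_i\le2j_i/\zeta$. The total length up to $y_{i+1}$ is therefore at most $(a'(1+2\zeta)+8\mu\zeta)j_i$. Every vertex $z$ between $y_i$ and $y_{i+1}$ has $m-|z|\ge(1-7\mu\zeta)j_i$. For small $\zeta$, the ratio of these bounds is at most $a$, which proves the claim.

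If $\pi$ is open and $\Omega\cap H_m$ holds, then (R2) at scales $r$ and $m$ gives $y,0\in\mathcal C_\infty$. This proves the second bound.

For the first, let $\theta=\mathbb P(0\in\mathcal C_\infty)$ and fix $r\ge1/\zeta$ with $\mathbb P(\Omega^c)\le\theta^2/2$. If $m\le r$, a shortest lattice path to $0$ is open with probability at least $p^r$. Otherwise, let $\pi$ be the first $r$ steps of such a path. By the claim and Harris' inequality, an open extension exists with probability at least $\theta^2/2$. This event is increasing, so Harris' inequality gives $\mathbb P(E_a(v,0))\ge p^r\theta^2/2$. ∎

By Lemma 5, $\mathbb P(s\leftrightarrow0\mid\mathcal G_m)\ge c_0$ on $\{\tau_m<\infty\}$, where $c_0=c_0(p,d)>0$. Hence, for $Y\ge0$ and $\mathbb P^*$-almost surely,

$$\mathbb E[Y\mathbf 1_{s\leftrightarrow0}\mid\mathcal G_m]\le\mathbb E^*[Y\mid\mathcal G_m]\le c_0^{-1}\,\mathbb E[Y\mathbf 1_{s\leftrightarrow0}\mid\mathcal G_m].\tag{4}$$

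## C Volume phase

**Lemma 6.** *Let $s=ne_1$ and $0<\zeta<1$. There is $c>0$ such that the following holds with high probability. Every set $Z$ of closed edges whose removal makes the lattice distance from $s$ to $0$ at least $(1+\zeta)n$ has $|Z|\ge cn^d$.*

*Proof.* For $v\in\mathcal C_\infty$, let $v^+$ be the next vertex of $\mathcal C_\infty$ in direction $e_1$, and put $\ell_v=D(v,v^+)$. Put $\ell_v=0$ for other $v$. By (R3),

$$\mathbb P(\ell_v>(\mu+1)R)\le\mathbb P(v\in\mathcal C_\infty,\ |v^+-v|>R)+\varepsilon(R).$$

The right side is summable in $R$ by Kac's recurrence formula, so $\mathbb E\ell_v<\infty$.

Let $\eta=\zeta/(12\mu)$. A *lane* is a set $\{u+ie_1:0\le i\le n\}$ with $u\perp e_1$ and $|u|\le\eta n$. Let $\mathcal U$ be the union of the lanes. A lane is *usable* if it meets $\mathcal C_\infty$ within distance $\eta n$ of each end. By ergodicity and Markov's inequality, at least half of the lanes are usable with high probability.

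On $\Omega_\eta(0,n)\cap\{s\leftrightarrow0\}$, both $s$ and $0$ lie in $\mathcal C_\infty$. They are joined to the respective extreme $\mathcal C_\infty$-vertices of a usable lane by open paths of length at most $3\mu\eta n=\zeta n/4$.

Call $v\in\mathcal C_\infty$ *charged* if the segment from $v$ to $v^+$ contains an edge of $Z$. At most $|Z|$ vertices are charged. Follow a usable lane, replacing each charged segment by a shortest open path. This gives a path from $s$ to $0$ that avoids $Z$ and has length at most $n+\zeta n/2+\sum\ell_v$, where the sum is over the charged vertices of the lane. Each such sum is thus at least $\zeta n/2$. For large $n$,

$$\sum_{v\in\mathcal U\text{ charged}}\ell_v\ge\zeta|\mathcal U|/5.$$

Choose $A$ with $\mathbb E[\ell_v;\ell_v>A]<\zeta/10$. By the $L^1$ ergodic theorem along lanes, $\sum_{v\in\mathcal U}\ell_v\mathbf 1_{\ell_v>A}\le\zeta|\mathcal U|/10$ with high probability. Then $A|Z|\ge\zeta|\mathcal U|/10$, and $|\mathcal U|$ is of order $n^d$. ∎

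## D Linear phase

Throughout this section, $\kappa>1$. Call events $A_1,\dots,A_n$ *frequent* if, for all $m\ge1$ and $k\ge0$ with $m+k\le n$,

$$\mathbb P^*(\text{none of }A_m,\dots,A_{m+k}\text{ occurs}\mid\mathcal G_{m+k})\le\varepsilon(k).$$

We show that frequent cut levels imply linear cost, and that cut levels are frequent for both heuristics.

**Lemma 7.** *Suppose that there are constants $c,r_0>0$ and events $T_{m,r}\in\mathcal G_{m-r}$, for $r_0\le r\le m$, with*

$$\mathbb P^*(T_{m,r}\mid\mathcal G_m)\ge c,\qquad\mathbb P^*(T_{m,r}\setminus A_m\mid\mathcal G_m)\le\varepsilon(r).$$

*Then the $A_m$ are frequent. In particular, for $a>\mu$, the events $E_a(v_m,0)$ are frequent, with a function $\varepsilon$ that does not depend on $\kappa$ or on the heuristic.*

*Proof.* We may assume $r=\lfloor\sqrt k\rfloor\ge r_0$. Put $m_i=m+k-ir$. Since $T_{m_i,r}\in\mathcal G_{m_{i+1}}$, the events with $0\le i<r$ all fail with conditional probability at most $(1-c)^r$. The conditional probability that one occurs without its $A_{m_i}$ is at most $r\varepsilon(r)$.

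For the last claim, take $T_{m,r}=E_{a'}(v_m,m-r)$ with $\mu<a'<a$. The events in Lemma 5 are independent of $\mathcal G_m$. Moreover, $E_{a'}(v_m,0)$ implies $s\leftrightarrow0$, which implies $H_m$. Both hypotheses now follow from (4). ∎

**Lemma 8.** *If cut levels are frequent, then $\mathbb E^*N$ and the expected travel cost are $O(n)$.*

*Proof.* Fix $m$ and $k\ge1$. We show that, except with probability $\varepsilon(k)$, the tails in stage $m$ are within lattice distance $Ck$ and certified distance $Ck^d$ of a single vertex.

If $m+k\le n$, there is a cut level in $[m,m+k]$ except with probability $\varepsilon(k)$. Lemma 2 then gives the claim.

If $m+k>n$, we work on $\Omega_{1/3}(s,k)$. If the cluster of $s$ is finite, it lies within distance $k$ of $s$, and the claim holds. Otherwise, there is $y\in\mathcal C_\infty\cap B_{m-1}$ within distance $3k$ of $s$. Indeed, take $y=0$ if $n<2k$, and otherwise apply (R1) at a vertex $2k$ steps from $s$ toward $0$. By (R3), $D^o_t(s)\le(3\mu+1)k+m-1$ throughout the stage. Since $\phi_t(x_t)\ge m-1$, (3) gives $g_t(w_t)\le\kappa(3\mu+1)k$.

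The stage starts at $v_m$ and ends at $v_{m-1}$, one step from its last tail. Except with probability $\varepsilon(k)$, it therefore has $O(k^d)$ tests and travel cost $O(k^{2d})$. Both have expectations bounded uniformly in $m$ and $n$. Sum over the $n$ stages. ∎

**Lemma 9.** *For the frozen heuristic and $\kappa>\mu$, cut levels are frequent.*

*Proof.* Fix $\mu<a<\kappa$, and suppose that $(y_i)$ is an open $a$-descent from $v_m$ to $0$. For $\tau_m\le t<N$, Lemma 1 gives an $i\ge1$ with

$$f_t\le g_{\tau_m}(v_m)+a(m-|y_i|)+\kappa|y_i|<V_m,$$

since $|y_i|<m$. So $E_a(v_m,0)$ implies that $m$ is a cut level. Apply Lemma 7. ∎

**Lemma 10.** *For the original heuristic and $\kappa\ge\kappa_0(p,d)$, cut levels are frequent.*

*Proof.* **Step 1: constants.** Put $a'=\mu+1$ and $a=\mu+2$. Let $\Delta_m$ be the least $i\in[0,n-m]$ for which $E_a(v_{m+i},m-1)$ holds, or $\infty$ if there is none. It is $\mathcal G_{m-1}$-measurable. By Lemma 7 and the tower property,

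$$\mathbb P^*(\Delta_m>i\mid\mathcal G_{m+k})\le\varepsilon_1(i)\qquad(i\le k\le n-m),\tag{5}$$

where $\varepsilon_1$ decays faster than every power and does not depend on $\kappa$. Choose $K$ with $\sum_{i>K}a(i+1)\varepsilon_1(i-1)\le1/8$, and set

$$b=\lceil a(K+1)\rceil,\qquad\kappa_0=8c_0^{-1}(b+1)p^{-b-1}.$$

**Step 2: few tests are close to the best level.** Call a test of stage $m$ *close* if $\phi_t(x_t)\le m-1+b$, and let $U_m$ count these tests. Let $b\le k\le n-m$. A close test concerns an edge inside $B_{m+b}$. Under $\mathbb P$, it is therefore open with probability $p$, given $\mathcal G_{m+k}$ and all earlier tests.

By Lemma 3, an open close test either ends the stage or is followed by a close test with smaller $\phi$. Since $\phi_t(x_t)\ge m-1$, the stage is over once $b+1$ consecutive close tests have been open. The mean waiting time for such a run is at most $(b+1)p^{-b-1}$. By (4),

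$$\mathbb E^*[U_m\mid\mathcal G_{m+k}]\le\kappa/8.\tag{6}$$

**Step 3: the largest selected cost grows slowly.** Fix a level $M$. For $t\ge\tau_M$, define

$$G_t=\max\big(\{g_{\tau_M}(v_M)\}\cup\{g_u(w_u)+1:\tau_M\le u<t\}\big).$$

We have $g_t\le G_t$ at $v_M$ and at every vertex certified since $\tau_M$. By Lemma 2, $G_{t+1}\le G_t+1$ for $t<\rho_M$. Let $X_m$ count the tests of stage $m$, before $\rho_M$, at which $G$ increases. It is $\mathcal G_{m-1}$-measurable.

Suppose that $E_a(v_{m+i},m-1)$ holds, with $m+i\le M$. Follow this descent and then a shortest lattice path to $0$. This shows $D^o_t(v_{m+i})\le a(i+1)+m-1$ throughout stage $m$. By (3), every test of the stage satisfies

$$f_t\le G_{\tau_m}+\kappa\big(m-1+a(i+1)\big).\tag{7}$$

For a test counted by $X_m$, we have $f_t=G_{t+1}+\kappa\phi_t(x_t)$. Hence

$$(G_{t+1}-G_{\tau_m})+\kappa\big(\phi_t(x_t)-(m-1)\big)\le\kappa a(i+1).$$

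Both terms on the left are nonnegative, so

$$X_m\le\kappa a(i+1),\qquad\text{and}\qquad X_m\le U_m\ \text{ if }i\le K.\tag{8}$$

For $b\le k\le M-m$, put $Y_m=X_m\mathbf 1_{\Delta_m\le k}$. By (5), (6), (8) and the choice of $K$,

$$0\le Y_m\le\kappa a(k+1),\qquad\mathbb E^*[Y_m\mid\mathcal G_{m+k}]\le\kappa/4.\tag{9}$$

**Step 4: late returns are unlikely.** Let $J$ be a large constant, $M>J$, and $M'=M-J$. Let $Q$ be the event that the $J$ tests starting at $\tau_M$ are open. On $Q$, the last claim of Lemma 2 shows that each of them completes a stage and has key below $V_M$. Thus $\tau_{M'}=\tau_M+J\le\rho_M$. Moreover, $Q\in\mathcal G_{M'}$ and $\mathbb P^*(Q\mid\mathcal G_M)\ge c_0p^J$.

Let $A=E_a(v_{M'},0)$. For $J\le j<M$, let $R_j$ be the event that $\rho_M$ falls in stage $M-j$. We claim that, on $Q$,

$$\mathbb P^*(A\cap R_j\mid\mathcal G_{M'})\le\varepsilon_2(j),\tag{10}$$

where $\varepsilon_2$ decays faster than every power and does not depend on $J$.

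Put $k=\lfloor j^{1/4}\rfloor$, which is at least $b$ for large $J$. Let $I=\{m:M-j\le m\le M'-k\}$, so that $|I|\le j$. By (5), $\Delta_m\le k$ for all $m\in I$, except with conditional probability $j\varepsilon_1(k)$.

Split $I$ into residue classes modulo $k+1$. Each class has at most $2j/(k+1)$ elements. Since $Y_m$ is $\mathcal G_{m-1}$-measurable, the variables $Y_m-\mathbb E^*[Y_m\mid\mathcal G_{m+k}]$ in a class, listed by decreasing $m$, are martingale differences. Apply Azuma's inequality to each class with deviation $\kappa j/(4(k+1))$. With (9), this gives $\sum_{m\in I}Y_m\le\kappa j/2$, except with conditional probability

$$(k+1)\exp\big(-j/(64a^2(k+1)^3)\big).$$

Suppose that neither exception occurs and that $A\cap R_j$ holds. We bound $\sum_{m=M-j}^MX_m$. The levels above $M'$ contribute at most $J\le\kappa j/8$. The levels in $(M'-k,M']$ contribute at most $\kappa ak$ each, by $A$ and (8). The levels in $I$ contribute at most $\kappa j/2$. Therefore

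$$G_{\rho_M}-G_{\tau_M}\le\tfrac58\kappa j+\kappa ak^2.$$

Inequality (7) applies in stage $M-j$ with some $i\le k$, either because $M-j\in I$ or because of $A$. Since $V_M=G_{\tau_M}+\kappa M$, we get

$$f_{\rho_M}\le V_M-\tfrac38\kappa j+\kappa a(k^2+k+1)<V_M$$

when $J$ is large. This contradicts the definition of $\rho_M$ and proves (10).

**Step 5: conclusion.** By Lemma 5 and (4), $\mathbb P^*(E_{a'}(v_{M'},0)\mid\mathcal G_{M'})\ge c_1>0$, and this event is contained in $A$. Choose $J$ so large that also $\sum_{j\ge J}\varepsilon_2(j)\le c_1/2$. For $J<r\le M$, define

$$T_{M,r}=Q\cap E_{a'}(v_{M'},M-r)\cap\{\rho_M\ge\tau_{M-r}\}\in\mathcal G_{M-r}.$$

By (10), $\mathbb P^*(T_{M,r}\mid\mathcal G_M)\ge c_0p^Jc_1/2$.

If $T_{M,r}$ holds and $M$ is not a cut level, then either $E_{a'}(v_{M'},M-r)\setminus A$ holds, or $Q\cap A\cap R_j$ holds for some $j\ge r$. By Lemma 5, (4) and (10), this has conditional probability at most $\varepsilon(r)$. Lemma 7 completes the proof. ∎

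## E Rare obstacles

**Lemma 11.** *Suppose that any $j$ edges are all open with probability at most $\bar p^{\,j}$, where $\bar p<1$. Then there is $\zeta\in(0,1)$ with $\mathbb P(D(ne_1,0)\le(1+3\zeta)n)\to0$.*

*Proof.* A self-avoiding path from $ne_1$ to $0$ of at most this length has at most $3\zeta n$ steps other than $-e_1$. For small $\zeta$ and large $n$, there are at most $\bar p^{-n/2}$ such paths. Each is open with probability at most $\bar p^{\,n}$. ∎

Call two edges adjacent if they lie on a common unit square. An *obstacle* is a component of closed edges under this adjacency. Let $W(e)$ be the size of the obstacle containing $e$, with $W(e)=0$ if $e$ is open. The next lemma uses the cycle-space argument of Timár (2013).

**Lemma 12.** *Let $Z$ be a set of closed edges and $\pi$ a path from $x$ to $y$. If some path from $x$ to $y$ avoids $Z$, then one does so with length at most $|\pi|+8d\sum_{e\in\pi\cap Z}W(e)$.*

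*Proof.* Let $\pi'$ be a path from $x$ to $y$ that avoids $Z$. Let $Z'$ be the union of the components of $Z$ that meet $\pi$. Modulo $2$, the cycle $\pi+\pi'$ is a finite sum of unit squares. Add to $\pi$ those squares of this sum that contain an edge of $Z'$.

The result has the same boundary as $\pi$, so it contains a path from $x$ to $y$. It agrees with $\pi'$ on $Z'$ and thus avoids $Z'$. It avoids $Z\setminus Z'$ because $\pi$ and the added squares do. Each edge lies on fewer than $2d$ squares, so at most $8d|Z'|$ edges were added. ∎

The following lattice-animal bound is in the spirit of Fontes and Newman (1993).

**Lemma 13.** *In an $(\alpha,\bar p)$-sparse world with $\alpha\le\alpha_0(d)$, the following holds with probability tending to one. For every integer $T\ge\sqrt n$, every connected subgraph $\Gamma$ with at most $T$ edges that contains $s$ or $0$, and $k_0\in\{1,d\}$,*

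$$\sum_{e\in\Gamma}W(e)\mathbf 1_{W(e)\ge k_0}\le C(d)\,\alpha^{k_0/d}\,T.$$

*Proof.* A given edge belongs to at most $C^k$ sets of $k$ edges that are connected under square adjacency. For small $\alpha$, except with probability $T^{-2}$, all obstacles within distance $T$ of $s$ or $0$ therefore have size at most $\log T$.

Suppose that $\Gamma$ meets $M\le T$ obstacles of size $k$. Traverse $\Gamma$ from $s$ or $0$ by a walk of length at most $2T$, and list the first edge met in each obstacle. The displacements between successive listed edges have total norm at most $2T$. The number of possible lists is thus at most

$$2(2d)^M2^{dM}\binom{2T+dM}{dM}\le(CT/M)^{dM}.$$

The obstacles are disjoint, so such a $\Gamma$ exists with probability at most $[(CT/M)^d(C\alpha)^k]^M$. For $M=M_k=\lceil eC(C\alpha)^{k/d}T+3\log T\rceil$, this is at most $T^{-3}$. If $M_k>T$, no $\Gamma$ meets $M_k$ obstacles.

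Take a union bound over $k\le\log T$ and $T\ge\sqrt n$. The sum in the statement is then at most $\sum_{k_0\le k\le\log T}k^2M_k\le C\alpha^{k_0/d}T+4\log^4T$. The last term is absorbed for large $n$. ∎

## F Reduction to GoOSE

We use the notation of Turchetta et al. (2019). The decisions are the states $w$ and, for each ordered pair of neighbors, a *transition* $[w,x]$ and a *lookout* $\langle w,x\rangle$. The arcs are $w\to[w,x]\to x$ and both arcs between $w$ and $\langle w,x\rangle$. Each costs $1/2$. The seed consists of $s$ and its lookouts.

Let $\xi_e=1$ if $e=\{w,x\}$ is open, and $\xi_e=-1$ otherwise. With orthonormal vectors $\mathbf u_0$ and $\mathbf u_e$, let the kernel be the inner product of the following features.

| Decision | Feature | Constraint $q$ |
|---|---|---|
| state | $\mathbf u_0$ | $3/2$ |
| lookout of $e$ | $\mathbf u_0+\mathbf u_e$ | $3/2+\xi_e$ |
| transition of $e$ | $\mathbf u_0+2\mathbf u_e$ | $3/2+2\xi_e$ |

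Exactly the transitions of closed edges are unsafe. In the kernel metric, $q$ is Lipschitz with $L=\sqrt2$. We take accuracy $\epsilon=1/20$ and $\sigma$-sub-Gaussian noise.

The bounds $l_t,u_t$ come from a separate interval for each $\xi_e$, initially $[-1,1]$. After the $j$th measurement of the $i$th measured edge, intersect its interval with the empirical estimate plus or minus $\sigma\sqrt{2\log(8i^2j^2/\delta)/j}$. All intervals are valid with probability at least $1-\delta$. We work on this event.

Since $3/2-\sqrt2>\epsilon$, any state places all states and lookouts in both constraint satisfaction operators. A transition cannot be added by a state, or by a lookout or transition of another edge, because $3/2-2\sqrt2$, $5/2-\sqrt{10}$ and $7/2-4$ are negative.

Thus the two transitions of $e$ become pessimistically safe when the lower bound at its lookouts reaches $\sqrt2$. They leave the optimistic set when the upper bound falls below $\sqrt2+\epsilon$. The first outcome can occur only for open edges, and the second only for closed ones. Until one occurs, the interval is wider than $\epsilon$. The lookouts of $e$ at certified states are then exactly the potential immediate expanders for its transitions.

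The learning targets are therefore the undecided transitions. The shortest-path heuristic gives $[w,x]$ the priority $-\big(g_t(w)+\kappa(\frac12+D^o_t(x))\big)$, which orders candidates as (2) does. We break ties by a rule that is unchanged until an edge is decided. GoOSE then measures one lookout until its edge is decided, which is one test. For the $i$th edge, this takes between $1$ and $C(\sigma)\log(2i/\delta)$ measurements.

The infinite lattice only avoids boundary effects. The run is the same on any finite box that contains the tested edges in its interior.

## G Main results

*Proof of Theorem 1.* Choose $\zeta\in(0,1)$ with $\kappa(1+\zeta)<\mu$. By (1), $D(s,0)\ge\kappa(1+\zeta)n$ with high probability. Any set of tests that certifies ratio $\kappa$ must then make the optimistic distance at least $(1+\zeta)n$. Lemma 6 gives the lower bound, and Lemma 1 gives the statements about $N$. ∎

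*Proof of Theorem 2.* Combine Lemma 8 with Lemma 9 for (a), and with Lemma 10 for (b). ∎

*Proof of Theorem 3.* For small $\alpha$, Peierls' argument gives $\mathbb P(s\leftrightarrow0)\ge1/2$, so conditioning preserves events of probability tending to one. The tested edges form a connected graph $\Gamma$ that contains $s$ and has $N\ge n$ edges. By Lemma 13, with high probability,

$$\sum_{e\in\Gamma}W(e)\le C\alpha^{1/d}N.\tag{11}$$

(a) Take $\zeta$ from Lemma 11. Since $(1+\zeta)^2\le1+3\zeta$, Lemma 1 gives $D^o_N(s)\ge(1+\zeta)n$. For $u\perp e_1$ with $|u|\le\eta n$, apply Lemma 12 with $Z=Z_N$ to a path $s\to s+u\to u\to0$ made of three shortest lattice paths.

By Lemma 13, the two short legs and their detours contribute at most $C\eta n\le\zeta n/2$ for small $\eta$. The edges of $Z_N$ on the long leg thus have total weight $W$ at least $\zeta n/(16d)$. There are order $n^{d-1}$ long legs, and they are disjoint. Now (11) gives $N\ge cn^d$.

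(b) Let $e_t$ be the edge tested at time $t<N-1$. If it is closed, Lemma 12 gives $D^o_{t+1}(w_t)\le1+D^o_t(x_t)+8dW(e_t)$. Then (3) gives $f_{t+1}\le f_t+8d\kappa W(e_t)$. If it is open, Lemma 3 applies. In both cases,

$$f_{t+1}\le f_t-(\kappa-1)+9d\kappa W(e_t).$$

Summing, and using $f_0=1+\kappa(n-1)$ and $f_{N-1}\ge n$, we obtain

$$(\kappa-1)(N-n)\le9d\kappa\sum_{e\in\Gamma}W(e).$$

By (11) and the assumption on $\kappa$, the right side is at most $(\kappa-1)N/2$ for suitable $C$ and $\alpha_0$. Hence $N\le2n$.

For independent edges, successive test outcomes are independent under $\mathbb P$. By the strong law of large numbers, at most $2(1-p)N$ tested edges are closed, with high probability. Those with $W(e)<d$ contribute at most $2d(1-p)N$ to the sum. The others contribute at most $C(1-p)N$, by Lemma 13 with $k_0=d$. So (11) holds with $1-p$ in place of $\alpha^{1/d}$, and the same argument applies. ∎

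*Proof of Corollary 2.* The covariance matrix of any $j$ values of $q$ has operator norm at most $\Lambda$. If all $j$ edges are closed, the sum of their values is negative. This has probability at most $\exp(-j\bar q^2/(2\Lambda))$.

The sum of their negative parts has mean $\nu j$ for a constant $\nu>0$, and it is a $\sqrt{\Lambda j}$-Lipschitz function of a standard Gaussian vector. It vanishes if all $j$ edges are open. By Gaussian concentration, this has probability at most $\exp(-j\nu^2/(2\Lambda))$. ∎
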